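# Pushing Coreset Selection below the Join: A Size Trichotomy for Unweighted Sub-databases of Equi-joins

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Joining tables gives a model more features, and a coreset of the join makes training on those features cheap. Such a coreset is a weighted list of join results. We ask whether the selection can be moved below the join: can we keep a few rows of each table, run the unchanged query, and obtain almost the same average gradient at every parameter vector?

We answer this for logistic regression with $d$ features of bounded norm and every fixed equi-join query, without self-joins or key constraints. A number of rows independent of the database always suffices. For a small constant error, its worst-case growth in $d$ is **polynomial** if the query is hierarchical, **exponential** if it is linear but not hierarchical, and **doubly exponential** otherwise. The last two lower bounds are $2^{d^{1-\gamma}}$ and $2^{2^{d^{1-\gamma}}}$, for any $\gamma>0$ once the error is small enough. The corresponding upper bounds are $2^{O(d\log d)}$ and $2^{2^{O(d)}}$. If rows may carry weights, $O(d/\varepsilon^2)$ rows give error $\varepsilon$ for any join of a fixed number of tables. Without weights, a fuzzy join of two tables can require a constant fraction of the database.

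## 1 INTRODUCTION

*Feature augmentation* joins a base table with other tables to obtain more informative training examples. A *coreset* is a small weighted set of examples whose gradient approximates that of the full data [14]. Wang et al. [19] combine the two. Their method RECON pushes the similarity computations of coreset selection down to the individual tables, and returns a weighted subset of the join.

They also test a simpler plan, Coreset-Join, which selects rows of the base table first and joins afterwards. It loses accuracy in their experiments. Yet selecting first has a clear attraction, because its output is a small database with the original schema. If no weights are needed either, existing queries and training code run on it unchanged.

The **problem** we study is whether selecting before joining can always be made to work, and how many rows it needs. We call a choice of rows from each table a **core database** if its join has nearly the same average gradient as the full join.

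**Example 1.** *[Why selecting first is hard.] Join* `Orders(Store)`, `Serves(Store, Region)` *and* `Weather(Region)`*, where only join attributes are shown. Store $i\le q$ has $4^i$ orders. Region $i<q$ has $4^{q-i}$ weather readings and is served by stores $i$ and $i+1$. In region $i$, the second store contributes four times as many results as the first.*

*A weighted subset of the join reproduces all these proportions with $2(q-1)$ tuples. Now select rows before joining. To keep every ratio within a factor of two, we must keep at least twice as many orders of store $i+1$ as of store $i$. This takes at least $2^{q-1}$ rows.*

The cost turns out to be governed by two known classes of queries. For an attribute $A$, let $\mathrm{tab}(A)$ be the set of tables containing it. A query is **hierarchical** if any two such sets are nested or disjoint [5]. It is **linear** if its tables can be ordered so that every $\mathrm{tab}(A)$ is an interval [13]. Every hierarchical query is linear.

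**Example 2.** *[The three regimes.] The table gives the worst-case number of rows for large $d$ and a sufficiently small constant error. Theorem 1 is the precise statement.*

| Query class | Example | Necessary | Sufficient |
|---|---|---|---|
| Hierarchical, $m$ tables | $R(A)\bowtie S(A)$ | $\Omega(d)$ | $O(d^m)$ |
| Linear, not hierarchical | $R(A)\bowtie S(A,B)\bowtie T(B)$ | $2^{d^{1-\gamma}}$ | $2^{O(d\log d)}$ |
| Not linear | $R(A)\bowtie S(B)\bowtie T(C)\bowtie U(A,B,C)$ | $2^{2^{d^{1-\gamma}}}$ | $2^{2^{O(d)}}$ |

*All three example queries are acyclic. Cyclic queries fall in the last regime.*

**Key Idea.** In an unweighted database, a number of rows plays the role of a weight, and a join multiplies these numbers. Preserving proportions therefore imposes linear constraints on their logarithms. A non-hierarchical query can force one number to be twice another. A non-linear query can force one to be at least the square of another.

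**Challenges.** Turning this idea into a classification raises two questions.

- **(C1)** Why should any bound independent of the database exist, when the join may be sparse, skewed and cyclic?
- **(C2)** Why should the constraints survive a constant error, which allows a constant fraction of them to fail?

**Our Methodology.** For **C1**, we show that when rows are sampled independently and all results are equally likely to survive, the variance of the join *size* controls the whole gradient error. This handles hierarchical and linear queries. For the other queries, we cut results into interchangeable blocks, keep few kinds of blocks, and shrink their multiplicities by linear programming. For **C2**, we arrange the constraints along a graph that retains a long path after many deletions.

**Contributions.**

(1) We define core databases and state the trichotomy in § 3.

(2) We show that row weights allow $O(d/\varepsilon^2)$ rows for every join predicate on a fixed number of tables, and we prove the variance bound, in § 4.

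(3) We construct unweighted core databases for all equi-joins without self-joins in § 5. For hierarchical and linear queries, the construction takes near-linear time and never reads a feature.

(4) We prove the lower bounds, which use many-to-many joins, in § 6. We also show there that no database-independent bound holds for general fuzzy joins.

## 2 RELATED WORK

**Coresets over joins.** RECON [19] extends the gradient-matching objective of [14] to multiple tables. Other methods summarize a join for clustering or risk minimization [3, 4, 6], or sketch it for regression [10]. They output weighted points or a sketch. A core database cannot choose results individually, because every combination of retained rows that satisfies the query appears in its join.

**Sampling and joins.** Chaudhuri et al. [2] identified the obstacles to commuting sampling with a join. Join synopses [1] handle foreign-key joins, and Zhao et al. [21] sample join results directly. Correlated sampling [17] and the analysis of Huang et al. [9] concern aggregates estimated from joins of samples. These works study particular sampling and estimation schemes. Our lower bounds apply to every choice of rows, however it is computed.

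**Weighted sparsification.** The closest precedent we know for our weighted result is motif cut sparsification [11]. It selects weighted edges of a graph and gives a motif the product of its edge weights. Our weighted result uses the same principle of importance sampling, and serves mainly as a tool and a point of comparison.

**Query classification.** Hierarchical queries arise in probabilistic databases [5], and linear queries in the study of responsibility and resilience [8, 13]. We adapt the embedding of triangles into a *triad* from Freire et al. [8]. We also use Tucker's theorem on consecutive ones [16] and depth-robust graphs in the sense of Schnitger [15]. Replacing large numbers by small ones that satisfy the same constraints is an idea familiar from Frank and Tardos [7]. We know of no earlier proof that bounded unweighted core databases exist for all equi-joins, and no earlier classification of their size.

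## 3 CORE DATABASE FRAMEWORK

### 3.1 Gradients over a Join

A query $Q$ is a natural join of tables $T_1,\dots,T_m$, each occurring once. A row has join attributes and a vector of features. Different rows may have the same join attributes. Asymptotic constants may depend on $Q$, but never on the database.

Let $J$ be the set of join results, with $N=|J|\ge1$, and let $\mu$ be the uniform distribution on $J$. A result $e$ has a label $y(e)\in\{-1,1\}$, read from one table. Its feature vector $x(e)\in\mathbb R^d$ concatenates the features of its rows, and $\|x(e)\|_2\le1$. With $z(e)=y(e)x(e)$ and $\sigma(t)=1/(1+e^{-t})$, the logistic gradient is

$$\nabla l(\theta,e)=-\sigma(-\langle\theta,z(e)\rangle)\,z(e).$$

### 3.2 Core Database of Multiple Tables

A *sub-database* consists of subsets $T'_h\subseteq T_h$, and its size is $\sum_h|T'_h|$. It is an **$\varepsilon$-core database** if its join is nonempty and the uniform distribution $\mu'$ on that join satisfies

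$$\sup_{\theta\in\mathbb R^d}\big\|\mathbb E_{\mu}\nabla l(\theta,e)-\mathbb E_{\mu'}\nabla l(\theta,e)\big\|_2\le\varepsilon. \tag{1}$$

The left side is the gradient approximation error of [14, 19], written for averages. Let $K_Q(d,\varepsilon)$ be the least $K$ such that every database for $Q$ with at most $d$ features has an $\varepsilon$-core database of size at most $K$.

**Theorem 1.** *Fix a natural join query $Q$ with $m$ tables, without self-joins or key constraints. The upper bounds below hold for all $d\ge1$ and $0<\varepsilon\le1/2$. For every $\gamma\in(0,1)$ there are $\varepsilon_0>0$ and $d_0$ such that the lower bounds hold for all $\varepsilon\le\varepsilon_0$ and $d\ge d_0$.*

*(a) If $Q$ is hierarchical, then*
$$\Omega(d)\le K_Q(d,\varepsilon)\le O\big((d/\varepsilon^2)^m\big).$$

*(b) If $Q$ is linear but not hierarchical, then*
$$2^{d^{1-\gamma}}\le K_Q(d,\varepsilon)\le 2^{O((d/\varepsilon^2)\log(d/\varepsilon))}.$$

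*(c) If $Q$ is not linear, then*
$$2^{2^{d^{1-\gamma}}}\le K_Q(d,\varepsilon)\le 2^{2^{O(d/\varepsilon^3)}}.$$

### 3.3 Connection between Gradients and Counts

Let $\mathcal H$ consist of $J$ and all subsets of $J$ defined by the intersection of two halfspaces in $z(e)$. Its VC dimension is at most some $\kappa=O(d)$, where $\kappa\ge1$. For a signed measure $\nu$ on $J$, put

$$\|\nu\|=\max_{H\in\mathcal H}|\nu(H)|.$$

We write $|\nu|$ for the total mass of a nonnegative measure. Since $J\in\mathcal H$, every probability measure $\rho$ and nonnegative measure $\nu$ satisfy

$$\|\nu-\rho\|\le\eta<1\quad\Longrightarrow\quad \big||\nu|-1\big|\le\eta\ \text{ and }\ \big\|\nu/|\nu|-\rho\big\|\le2\eta. \tag{2}$$

**Lemma 1.** *The left side of Eq. 1 is at most $2\|\mu-\mu'\|$.*

*Proof.* For a unit vector $u$,

$$-\langle u,\nabla l(\theta,e)\rangle=\int_0^1\!\!\int_0^1\mathbf 1[\sigma(-\langle\theta,z\rangle)>s]\,\big(\mathbf 1[\langle u,z\rangle>t]-\mathbf 1[-\langle u,z\rangle>t]\big)\,ds\,dt .$$

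The integrand is a difference of indicators of two sets in $\mathcal H$. □

For lower bounds we use *categorical instances*. Give each row in $s$ chosen tables a category, and set all labels to $1$. Let $x(e)$ consist of a constant $1$ followed by the one-hot encodings of the $s$ categories, all divided by $\sqrt{s+1}$. The dimension is one more than the total number of categories.

**Lemma 2.** *In a categorical instance, Eq. 1 implies that every set of categories of one table has probabilities under $\mu$ and $\mu'$ differing by at most $\sqrt{s+1}\,\varepsilon$. For $s\le3$, the two category distributions of each table are therefore within $4\varepsilon$ in $\ell_1$.*

*Proof.* Set $\theta$ to $-t$ on the chosen categories, to $t$ on the other categories of that table, and to zero elsewhere. As $t\to\infty$, the first coordinate of $\nabla l$ tends to $-1/\sqrt{s+1}$ times the indicator of the chosen set. □

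**Our scope.** Beyond Lemma 1, the upper bounds use only that $\mathcal H$ contains $J$ and has VC dimension at most $\kappa$. They apply, with $\kappa$ in place of $d$, to any model whose gradients have norm at most one and whose sets $\{e:\langle u,\nabla l(\theta,e)\rangle>t\}$ have VC dimension $O(\kappa)$.

## 4 GRADIENT APPROXIMATION ERROR BOUNDED TABLE BY TABLE

We first state a sampling inequality (§ 4.1). We then apply it to one table at a time, with weights (§ 4.2) and without them (§ 4.3).

### 4.1 Upper Bound for Independent Groups

We use the following standard consequence of Dudley's entropy integral and the covering bound for VC classes [18, Chapter 8]. For points $e_i\in J$, reals $a_i$ and independent uniform signs $s_i$,

$$\mathbb E\Big\|\sum_i s_ia_i\delta_{e_i}\Big\|=O\Big(\sqrt{\kappa\sum\nolimits_i a_i^2}\Big). \tag{3}$$

Here the covering bound is applied to the distribution that gives $e_i$ mass proportional to $a_i^2$.

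**Lemma 3.** *Let $(\xi_i,\rho_i)$ be independent pairs, each consisting of a random real and a random probability measure on $J$. For an absolute constant $C$,*

$$\mathbb E\Big\|\sum_i\big(\xi_i\rho_i-\mathbb E[\xi_i\rho_i]\big)\Big\|\le C\sqrt{\kappa\sum\nolimits_i\mathbb E\xi_i^2}.$$

*Proof.* By symmetrization, the left side is at most $2\mathbb E\|\sum_i s_i\xi_i\rho_i\|$. Draw $e_i\sim\rho_i$. By convexity, replacing $\rho_i$ with $\delta_{e_i}$ does not decrease this expectation. Apply Eq. 3 conditionally, and then Jensen's inequality. □

### 4.2 Upper Bound with Row Weights

Suppose a measure contains nonnegative summands $\nu_1,\nu_2,\dots$ of total mass $M>0$. To **resample** them, draw $k$ independent indices $j_1,\dots,j_k$ with probabilities $|\nu_j|/M$, and replace their sum by

$$\frac Mk\sum_{i=1}^k\frac{\nu_{j_i}}{|\nu_{j_i}|}.$$

This preserves the total mass. At most $k$ summands survive, and each survivor is multiplied by a factor of at least $1/k$. By Lemma 3, the expected norm of the change is at most $CM\sqrt{\kappa/k}$.

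**Theorem 2.** *Let $J\subseteq T_1\times\dots\times T_m$ be nonempty and defined by any join predicate. One can keep $O(m^2d/\varepsilon^2)$ rows of each table and give them positive weights so that Eq. 1 holds, where $\mu'$ is proportional to the product of the row weights.*

*Proof.* Start from $\mu$. For $h=1,\dots,m$, split the current measure according to the row used in $T_h$, and resample these summands. This only changes the weights of rows in $T_h$. The total expected error is at most $Cm\sqrt{\kappa/k}$. Take $k=O(m^2\kappa/\varepsilon^2)$ and apply Lemma 1. □

### 4.3 Upper Bound from the Variance of the Join Size

Now keep each row $r$ independently with probability $p_r>0$. Call the probabilities **balanced** if $\prod_{r\in e}p_r$ has the same value for every $e\in J$. Let $Y$ be the number of surviving results, and put

$$M=\mathbb EY,\qquad V=\mathrm{Var}(Y)/M^2 .$$

**Lemma 4.** *There is an absolute constant $c_0>0$ with the following property. If the probabilities are balanced and $V\le c_0\varepsilon^2/(m\kappa)$, then with probability at least $3/4$ the retained rows form an $\varepsilon$-core database with at most $2M$ results.*

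*Proof.* Let $I_r$ indicate that $r$ is kept. Writing $e_i$ for the row of $e$ in $T_i$, define

$$\nu_h(e)=\mu(e)\prod_{i\le h}I_{e_i}/p_{e_i}.$$

Then $\nu_0=\mu$. By balance, $\nu_m$ is the counting measure of the surviving results divided by $M$.

Condition on the first $h-1$ tables. We have $\nu_h-\nu_{h-1}=\sum_{r\in T_h}\xi_r\rho_r$, where $\rho_r$ is $\nu_{h-1}$ conditioned on using $r$, and

$$\xi_r=(I_r/p_r-1)\,\nu_{h-1}(\{e:e_h=r\}).$$

The $\xi_r$ are independent and centered, and their sum is $|\nu_h|-|\nu_{h-1}|$. Put $V_h=\mathbb E(|\nu_h|-|\nu_{h-1}|)^2$. Lemma 3 and Jensen's inequality give $\mathbb E\|\nu_h-\nu_{h-1}\|\le C\sqrt{\kappa V_h}$.

The masses $|\nu_h|$ form a martingale, so $\sum_hV_h=V$. Hence

$$\mathbb E\|\nu_m-\mu\|\le C\sqrt{m\kappa V}.$$

For small $c_0$, Markov's inequality gives $\|\nu_m-\mu\|\le\varepsilon/4$ with probability at least $3/4$. Now apply Eq. 2 and Lemma 1. □

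## 5 SELECTION ALGORITHMS

### 5.1 Algorithm Overview

For hierarchical and linear queries, the algorithm has four steps.

1. Remove the rows that occur in no result.
2. Compute balanced probabilities with small $M$ and small $V$ (§ 5.2 and § 5.3).
3. Keep each row independently with its probability.
4. Remove the retained rows that occur in no surviving result.

When Lemma 4 succeeds, at most $2mM$ rows remain. Linear queries are acyclic, so steps 1 and 4 need only semijoins [20]. General queries require a different construction (§ 5.4).

### 5.2 Hierarchical Queries

**Lemma 5.** *Let $Q$ be hierarchical with $m$ tables. For every $0<M\le N$ there are balanced probabilities with $\mathbb EY=M$ and*

$$\mathrm{Var}(Y)\le C_m\big(M+M^{2-1/m}\big).$$

*If $M=N$, the variance is zero.*

*Proof.* If $M=N$, keep everything. Otherwise, use induction on the number of tables plus the number of attributes. For one table, take $p_r=M/N$.

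[Case 1: an attribute occurs in every table.] Split the database by its value, and drop the attribute. Give a part with $N_j>0$ results the target $M_j=MN_j/N$. The parts have disjoint rows, so their variances add. The function $M+M^{2-1/m}$ is superadditive, so the bound holds with the same constant.

[Case 2: no attribute occurs in every table.] Take an inclusion-maximal set $\mathrm{tab}(A)$, or any one table if there are no attributes. Since $Q$ is hierarchical, this set shares no attribute with the remaining tables. The join is therefore a Cartesian product of two hierarchical joins. Say they have $m_1,m_2$ tables and $N_1,N_2$ results.

We choose targets $M_i\le N_i$ with $M_1M_2=M$. The relative variances then satisfy

$$1+V=(1+V_1)(1+V_2).$$

Let $D=\max(1,C_{m_1},C_{m_2})$.

If $M\le1$, take $M_1=M$ and $M_2=1$. Then $V_1\le2D/M$ and $V_2\le2D$, so $V\le(1+2D)^2/M$.

If $M>1$, take $M_i=M^{m_i/m}$ when both targets are feasible. Otherwise, say $N_1<M^{m_1/m}$. Take $M_1=N_1$, which gives $V_1=0$, and $M_2=M/N_1\in[M^{m_2/m},N_2]$. In both situations $V_i\le2DM^{-1/m}$, so $V\le(1+2D)^2M^{-1/m}$. □

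For $M\ge1$ the lemma gives $V\le2C_mM^{-1/m}$. Take $M$ to be the smaller of $N$ and a sufficiently large multiple of $(\kappa/\varepsilon^2)^m$. Lemma 4 proves the upper bound of Theorem 1(a).

### 5.3 Linear Queries

**Lemma 6.** *Let $Q$ be linear and $0<\tau<1$. There are balanced probabilities with $M\le\tau^{-m/\tau}$ and $V\le m2^m\tau$.*

*Proof.* Order the tables so that each attribute occupies an interval. Let $X_h$ be the attributes common to $T_h$ and $T_{h+1}$, with $X_0=X_m=\emptyset$. View a row $r\in T_h$ as an edge from the node $(h-1,r[X_{h-1}])$ to the node $(h,r[X_h])$. By the interval property, results correspond exactly to source-to-sink paths. Discard everything that lies on no such path.

Let $\phi(v)$ be the natural logarithm of the number of paths from the source to $v$. Assign to a row $r=(u,v)$ the interval $I(r)=[\phi(u),\phi(v)]$, of length $t_r$. Along each result, these intervals tile $[0,\ln N]$.

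A uniform result can be generated backwards from the sink. At node $v$, choose the incoming row $r$ with probability $e^{-t_r}$. Writing $\mu(v)$ and $\mu(r)$ for the probabilities of using $v$ and $r$, we get $\mu(r)=\mu(v)e^{-t_r}$.

[*Probabilities.*] Call a node other than the source *heavy* if $\mu(v)>\tau$. There are at most $m/\tau$ heavy nodes. Define

$$P=\bigcup_{v\text{ heavy}}\big[\phi(v)-\ln(1/\tau),\ \phi(v)\big],\qquad p_r=\exp\big(-\mathrm{length}(I(r)\setminus P)\big).$$

By the tiling property these probabilities are balanced, and

$$M=\exp\big(\mathrm{length}([0,\ln N]\cap P)\big)\le\tau^{-m/\tau}.$$

We claim that

$$p_r<1\quad\Longrightarrow\quad\mu(r)/p_r\le\tau. \tag{4}$$

For $r=(u,v)$ we have $\mu(r)/p_r=\mu(v)\exp(-\mathrm{length}(I(r)\cap P))$. This is at most $\tau$ if $v$ is not heavy. If $v$ is heavy and $p_r<1$, then $I(r)$ is not contained in $P$. It must then contain the whole interval that $v$ contributes to $P$, which again gives Eq. 4.

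[*Variance.*] Draw two independent uniform results. Let $Z_h=1/p_r$ if they use the same row $r$ of $T_h$, and let $Z_h=1$ otherwise. Then

$$V=\mathbb E\prod_hZ_h-1=\sum_h\mathbb E\Big[(Z_h-1)\prod_{i<h}Z_i\Big].$$

Generate both results backwards, and condition on their rows in the tables after $T_i$. If they are now at different nodes, then $Z_i=1$. If both are at $v$, then $p_r\ge e^{-t_r}$ bounds the conditional expectation of $Z_i$ by

$$1+\sum_{r\text{ into }v}e^{-2t_r}/p_r\le1+\sum_{r\text{ into }v}e^{-t_r}=2.$$

Together with Eq. 4, this gives

$$V\le2^m\sum_r\mu(r)^2(1/p_r-1)\le2^m\tau\sum_r\mu(r)=m2^m\tau.\qquad\square$$

Taking $\tau$ to be a small multiple of $\varepsilon^2/\kappa$ and applying Lemma 4 proves the upper bound of Theorem 1(b).

**Complexity Analysis.** Let $n$ be the number of input rows. The counts in Lemmas 5 and 6 are obtained by sorting on the join attributes and making a constant number of passes. In Lemma 6, each $p_r$ then takes two binary searches in the sorted intervals of $P$. Both algorithms use $O(n\log n)$ operations, counting real arithmetic, logarithms and exponentials at unit cost.

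### 5.4 Arbitrary Equi-joins

**Theorem 3.** *For every fixed natural join query without self-joins, $K_Q(d,\varepsilon)\le2^{2^{O(d/\varepsilon^3)}}$.*

*Proof.* Let $\eta$ be a sufficiently small multiple of $\varepsilon$, and put $k=\lceil\kappa/\eta^2\rceil$. We modify the counting measure on $J$ in five steps. By Eq. 2, each step changes its normalization by $O(\eta)$.

[**Step 1: Separate heavy and light values.**] Add to each table a private attribute that identifies its rows. Let $a$ be the total number of attributes, and regard values of different attributes as distinct. The *mass* of a value is the fraction of the original results that contain it. The masses sum to $a$.

Set $\tau_0=\eta/\kappa$ and $\tau_{j+1}=\tau_j^{\Gamma}$, where $\Gamma=2^{C_1k}$ and $C_1$ is a large constant depending on $Q$. For some $j<\lceil a/\eta\rceil$, the values with mass in $(\tau_{j+1},\tau_j]$ have total mass at most $\eta$. Delete all rows containing these values. This loses at most $\eta N$ results.

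Write $\tau=\tau_j$ and $\tau'=\tau_{j+1}$. Every remaining value is *heavy*, with mass above $\tau$, or *light*, with mass at most $\tau'$. Call a row heavy if its identifier is heavy. There are at most $m/\tau$ heavy rows, and all their values are heavy.

[**Step 2: Cut results into blocks.**] The *pattern* of a remaining result is obtained by replacing each light value with a star. There are at most $B=(1+1/\tau)^a$ patterns.

Within a pattern, link two tables if they share a starred attribute. A *block* is a connected component together with the pattern's entries on its attributes. The same block may occur in several patterns. A block without stars is a single heavy row. Call the other blocks *flexible*.

A *filling* of a block $\beta$ is a consistent choice of rows for its tables, with the prescribed heavy values and with light values at the stars. Let $F_\beta$ be the set of fillings and $\rho_\beta$ the uniform distribution on it. Different blocks of a pattern $\pi$ share only unstarred attributes. The results with pattern $\pi$ are therefore exactly $\prod_{\beta\in\pi}F_\beta$. Thus the counting measure is

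$$\nu_w=\sum_\pi\Big(\prod_{\beta\in\pi}w_\beta\Big)\bigotimes_{\beta\in\pi}\rho_\beta \tag{5}$$

with $w_\beta=|F_\beta|$. We will change $w_\beta$ only for flexible blocks. Heavy rows keep weight one.

Set $w_\beta=0$ for each flexible block that occurs in fewer than $\eta N/B$ results. There are at most $mB$ blocks, so this loses at most $m\eta N$ results. Every other flexible block satisfies

$$\Pr_{f\sim\rho_\beta}[f\text{ contains a given light value}]\le\tau'B/\eta. \tag{6}$$

Indeed, after Step 1 the fillings of $\beta$ occur equally often among at least $\eta N/B$ results, while a light value occurs in at most $\tau'N$ results. In particular, $w_\beta\ge\eta/(\tau'B)$.

[**Step 3: Keep few blocks.**] For $h=1,\dots,m$, consider the flexible blocks whose lowest-numbered table is $T_h$. A pattern contains at most one of them. Group the terms of Eq. 5 by that block, and resample these groups $k$ times as in § 4.2. Terms containing no such block stay unchanged.

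The new measure still has the form of Eq. 5. We can fix outcomes whose total error is $O(\eta)|\nu_w|$. Afterwards at most $mk$ flexible blocks have positive weight. Each such weight is at least $\eta/(k\tau'B)$, which is at least $k$ for large $C_1$. Call a pattern *live* if all its blocks have positive weight.

[**Step 4: Shrink the weights.**] Let $q_\pi$ be the probability of a live pattern under $\nu_w/|\nu_w|$. Introduce a variable $x_\beta$ for each surviving flexible block, and one further variable $X$. With sums taken over flexible blocks, impose

$$
\begin{aligned}
&x_\beta\ge\ln k,\qquad X\ge0,\\
&\textstyle\sum_{\beta\in\pi}x_\beta-X=\ln q_\pi&&\text{for live }\pi\text{ with }q_\pi\ge\eta/B,\\
&\textstyle\sum_{\beta\in\pi}x_\beta-X\le\ln(\eta/B)&&\text{for the other live }\pi.
\end{aligned}
$$

The point $x_\beta=\ln w_\beta$, $X=\ln|\nu_w|$ is feasible. All variables are bounded below, so the polyhedron has a vertex.

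There are at most $mk+1$ variables. Each constraint has at most $m+1$ nonzero coefficients, all equal to $\pm1$. Each right side has absolute value at most $\ln(kB/\eta)=O(\ln(1/\tau))$. By Cramer's rule and Hadamard's inequality, the coordinates of a vertex are at most $2^{O(k)}\ln(1/\tau)$.

Take such a vertex and put $n_\beta=\lceil e^{x_\beta}\rceil$. Then

$$k\le n_\beta\le W,\qquad W=\tau^{-2^{O(k)}},$$

where the implied constant does not depend on $C_1$.

With weights $e^{x_\beta}$, the measure in Eq. 5 divided by $e^X$ agrees with $\nu_w/|\nu_w|$ on all patterns with $q_\pi\ge\eta/B$. Both measures give the other patterns total mass at most $\eta$. Rounding multiplies the mass of each pattern by a factor between $1$ and $(1+1/k)^m$. So replacing $w_\beta$ by $n_\beta$ costs $O(\eta)$.

[**Step 5: Replace weights by rows.**] For each surviving flexible block, independently draw $n_\beta$ fillings from $\rho_\beta$. In Eq. 5, replace $\rho_\beta$ by their empirical distribution.

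Within one pattern, make these replacements one factor at a time. By Lemma 3, each changes the product distribution by at most $C\sqrt{\kappa/k}$ in expectation. Averaging over patterns and using Markov's inequality, the total normalized error is $O(\eta)$ with probability at least $3/4$.

By Eq. 6, the probability that some two sampled fillings share a light value is at most

$$(mkW)^2\,a\,\tau'B/\eta.$$

This is below $1/2$ for large $C_1$. Fix an outcome with error $O(\eta)$ and no shared light value. Keep all heavy rows and all rows of the sampled fillings.

It remains to identify the join of these rows. The sampled fillings are distinct, and every combination of them prescribed by a live pattern is a result. Conversely, let $e$ be a result of the retained rows, and let $r$ be a row of $e$ that is not heavy. Then $r$ belongs to a unique sampled filling $f$.

Suppose a row of $e$ belongs to $f$ and has a light value in attribute $A$. Every row of $e$ with attribute $A$ has that value, and so also belongs to $f$. The block of $f$ is connected by its starred attributes, so $e$ contains all of $f$. No table outside the block has one of those attributes, so it is a block of the pattern of $e$.

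Thus $e$ is one of the prescribed combinations. The measure we constructed is exactly the counting measure of the retained join. By Lemma 1, the retained rows form an $\varepsilon$-core database.

Their number is at most $m/\tau+m^2kW\le1/\tau'$ for large $C_1$. Finally,

$$\ln(1/\tau')\le\Gamma^{\lceil a/\eta\rceil}\ln(\kappa/\eta)=2^{O(\kappa/\eta^3)}.\qquad\square$$

## 6 LOWER BOUNDS

We now prove the lower bounds of Theorem 1 (§ 6.1 to § 6.4), and then consider fuzzy joins (§ 6.5). All instances are categorical.

### 6.1 Hierarchical Queries

Make all join attributes constant. Give one table $d-1$ rows with distinct categories, and give every other table one row. By Lemma 2, a core database keeps at least $(1-2\varepsilon)(d-1)$ rows. This completes Theorem 1(a).

The exponent $m$ in the upper bound cannot be lowered in general. Join $m$ tables on a single attribute. For key $0$, give each table $q$ rows with distinct categories. Add $q^m$ other keys with one row per table, all in one further category. Then $d=m(q+1)+1$.

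For $\varepsilon\le1/(10\sqrt{m+1})$, Lemma 2 forces each table to keep at least $4q/5$ rows of key $0$. It also forces the other keys to supply at least $2/5$ of the results. Hence $\Omega(q^m)=\Omega(d^m)$ of those keys must be kept.

### 6.2 Constraints That Survive a Constant Error

Graphs with the following property are due to Schnitger [15]. We include a proof of the form we need.

**Lemma 7.** *For every $\gamma\in(0,1)$ there is $c>0$ such that, for all large $L$, some directed acyclic multigraph with $L$ arcs retains a path of at least $L^{1-\gamma}$ arcs after the deletion of any set of at most $cL$ arcs.*

*Proof.* Let $h_2$ be the binary entropy function, and choose $c<1/4$ with $h_2(\sqrt c)<\gamma/2$. Let $q=2^b$ be the largest power of two with $q\ln q\le c^2L$. The nodes are $\{0,1\}^b$, ordered lexicographically.

To draw an arc, choose a length uniformly from $\{0,\dots,b-1\}$ and a uniform string $p$ of that length. Choose the tail uniformly among the extensions of $p0$, and the head independently among those of $p1$.

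Suppose a labeling $\psi:\{0,1\}^b\to\{0,\dots,q-1\}$ fails to increase along a random arc with probability at most $2c$. Let $o_p$ be the sum of the pointwise minima of the distributions of $\psi$ on the extensions of $p0$ and of $p1$. Given $p$, the failure probability is at least $o_p^2/2$. Hence $\mathbb Eo_p\le2\sqrt c$.

For a uniform node $U$ with prefix $p$, the next bit can be guessed from $\psi(U)$ with error probability $o_p/2$. The chain rule, Fano's inequality and concavity give $H(U\mid\psi(U))\le b\,h_2(\sqrt c)$. So $\psi$ takes at least $q^{1-\gamma/2}$ values.

Now draw $L$ independent arcs. By Hoeffding's inequality and $q^qe^{-2c^2L}<1$, there is an outcome in which every labeling with failure probability above $2c$ fails on more than $cL$ arcs. Delete at most $cL$ arcs, and label each node by the length of the longest remaining path ending there. This labeling increases along all remaining arcs, so it takes at least $q^{1-\gamma/2}$ values. Since $q=\Omega(L/\log L)$, the lemma follows. □

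Let $G$ be the graph given by Lemma 7 for $\gamma/2$, and let $c$ be its constant. Remove its isolated nodes and number the others $1,\dots,q$ in topological order. We will take $L=\Theta(d)$. For large $d$, the surviving path then has more than $d^{1-\gamma}+1$ arcs.

### 6.3 Non-hierarchical Queries

Let $Q$ be non-hierarchical. It has attributes $A,B$ and tables $R,S,T$ such that $R$ contains $A$ but not $B$, $S$ contains both, and $T$ contains $B$ but not $A$. Make all other attributes constant.

**Construction.** The values of $A$ are the nodes of $G$, and the values of $B$ are its arcs. Give $R$ exactly $4^i$ rows with value $i$. For each arc $\alpha=(i\to j)$, add

- $4^{q-j}$ rows with value $\alpha$ to $T$;
- one row $(j,\alpha)$ and $4^{j-i-1}$ rows $(i,\alpha)$ to $S$.

Every other table holds one row for each distinct projection of these pairs onto its attributes. The category of a row of $S$ is its pair, so we can take $L=\lfloor(d-1)/2\rfloor$.

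The pairs $(j,\alpha)$ and $(i,\alpha)$ produce $4^q$ and $4^{q-1}$ results. Their probabilities are $4/(5L)$ and $1/(5L)$. In any sub-database, the number of results of a pair is either zero or the product of its retained multiplicities in $R$, $S$ and $T$.

**Analysis.** Fix an $\varepsilon$-core database, and let $r'_i$ be the number of retained rows of $R$ with value $i$. Call an arc *good* if the probabilities of both its pairs have relative error at most $1/3$. Each other arc contributes more than $1/(15L)$ to the $\ell_1$ error. By Lemma 2, at most $60\varepsilon L$ arcs are not good.

For a good arc $i\to j$, both counts are positive and their ratio is at least $4\cdot\frac{2/3}{4/3}=2$. The multiplicity in $T$ cancels in this ratio. The pair $(j,\alpha)$ has exactly one row in $S$, and $(i,\alpha)$ has at least one. Therefore

$$r'_j\ge2r'_i\ge2 .$$

If $\varepsilon\le c/60$, the good arcs contain a path of more than $d^{1-\gamma}$ arcs. Its last node has at least $2^{d^{1-\gamma}}$ retained rows. This completes Theorem 1(b). □

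### 6.4 Non-linear Queries

We first show that every non-linear query can count the triangles of a tripartite graph. We then build a graph that forces repeated squaring.

A **triad** is a set of three tables in which any two are connected by a sequence of tables, consecutive ones sharing an attribute that does not occur in the third. Tucker's theorem [16], applied to the incidence matrix of tables and attributes, states that a query is linear if and only if it has no triad. The next lemma adapts the reduction of [8].

**Lemma 8.** *Let $T_1,T_2,T_3$ be a triad of $Q$. Let $F$ be a tripartite graph with positive integer edge multiplicities, in which every edge lies in a triangle. There is a database for $Q$ with the following properties.*

*(i) The rows of $T_k$, for $k\le3$, are the copies of the edges that miss the $k$-th part.*

*(ii) The results correspond bijectively to triangles together with a choice of one copy of each of their edges.*

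*(iii) In a sub-database, the number of results of a triangle is zero or the product of its three retained multiplicities.*

*Proof.* For each $k\le3$, link tables that share an attribute outside $T_k$. The other two triad tables lie in one component. Let $\mathcal A_k$ be the attributes of that component that lie outside $T_k$.

For a triangle $(z_1,z_2,z_3)$, with $z_k$ in the $k$-th part, give attribute $A$ the value $(z_k)_{k:A\in\mathcal A_k}$. Fill each table with the distinct projections of these assignments.

The table $T_k$ has no attribute in $\mathcal A_k$, and has an attribute in each of the other two sets. Its rows therefore correspond to the edges that miss the $k$-th part. Replicate them according to their multiplicities. This gives (i).

In any result, connectivity forces all attributes in $\mathcal A_k$ to carry the same vertex $z_k$. The three triad rows thus form a triangle. That triangle determines every attribute, and hence the row of every other table. Conversely, each triangle yields results in this way. This gives (ii). A triangle keeps the product of its retained multiplicities if all its rows in the other tables are retained, and otherwise disappears. This gives (iii). □

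**Strips.** Let $Z$ be a large power of two. A *strip* has vertices $v_1,\dots,v_t$, assigned cyclically to the three parts. It has *path edges* $v_iv_{i+1}$ and *chords* $v_iv_{i+2}$. Chords have multiplicity one. Path edges alternate between multiplicities $r$ and $Z/r$, for some divisor $r$ of $Z$. Each of the $t-2$ triangles then has $Z$ results.

We can connect two given vertex-disjoint edges by a strip, using them as its first and last path edges and making all other vertices new. The pair of parts joined by the last edge depends on $t$ modulo $3$. Its multiplicity depends on $t$ modulo $2$. A suitable $t\in\{8,\dots,13\}$ therefore connects any two such edges whose multiplicities are equal, or have product $Z$.

No unintended triangle is created. Every new edge has a new endpoint, a new vertex has neighbors only in its own strip, and $t\ge8$ prevents it from being adjacent to both ends. In particular, each chord lies in exactly one triangle.

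**Construction.** Put $r_i=2^{4^i}$ and $Z=2^{4^{q+1}}$. For each node $i$ of $G$, create a separate edge $b_i$ of multiplicity $r_i$. For each arc $i\to j$, create two separate triangles:

- a triangle with edges $f_1,f_2,f_3$ of multiplicities $r_i,\ r_i,\ Z/r_i^2$;
- a triangle with edges $g_1,g_2,g_3$ of multiplicities $r_i^2,\ Z/r_j,\ r_j/(4r_i^2)$.

All these numbers are positive integers. Connect $b_i$ to $f_1$ and to $f_2$ by strips with an even number of triangles. Connect $f_3$ to $g_1$, and $b_j$ to $g_2$, by strips with an odd number.

Each arc owns at most $2+4\cdot11=46$ triangles. Its triangle $g_1g_2g_3$ has $Z/4$ results, and each of the others has $Z$. Apply Lemma 8, and let the category of a triad row be its edge. There are at most $138L$ categories, so we can take $L=\lfloor(d-1)/138\rfloor$.

**Analysis.** Fix an $\varepsilon$-core database with $N'$ results. By Lemma 2, the errors in the probabilities of all edges sum to at most $12\varepsilon$.

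The probability of a strip triangle equals that of its chord. The probability of $g_1g_2g_3$ equals that of $g_3$. The probability of $f_1f_2f_3$ equals that of $f_1$ minus that of one chord. These identities hold under both $\mu$ and $\mu'$, and they use each edge at most twice. So the errors in the triangle probabilities sum to at most $24\varepsilon$.

Each triangle has probability at least $1/(184L)$ under $\mu$. Call an arc *good* if all its triangles have relative error at most $1/200$. At most $24\cdot184\cdot200\,\varepsilon L<10^6\varepsilon L$ arcs are not good.

Consider a good arc $i\to j$. Use primes for retained multiplicities, with $r'_i$ for that of $b_i$, and put $Z'=ZN'/N$. All triangles of the arc have positive counts. By Lemma 8(iii), these counts are products of retained multiplicities, and all chords are retained. Each count is within a factor $e^{0.01}$ of its target, which is $Z'$ or $Z'/4$.

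Following the strips and the first triangle gives

$$f'_1\approx r'_i,\qquad f'_2\approx r'_i,\qquad f'_3\approx \frac{Z'}{f'_1f'_2},\qquad g'_1\approx\frac{Z'}{f'_3},\qquad g'_2\approx\frac{Z'}{r'_j}.$$

The second triangle gives $g'_1g'_2g'_3\approx Z'/4$. Each relation holds within a factor $e^{0.01}$ per triangle used, and every triangle of the arc is used once. Combining them,

$$r'_j\ge4e^{-0.46}(r'_i)^2g'_3\ge2(r'_i)^2 .$$

Thus $2r'_j\ge(2r'_i)^2$ and $r'_i\ge1$ along every good arc. If $\varepsilon\le10^{-6}c$, the good arcs contain a path of length $\ell>d^{1-\gamma}+1$. Its last node has at least $2^{2^\ell-1}\ge2^{2^{d^{1-\gamma}}}$ retained rows. Together with Theorem 3, this completes Theorem 1(c). □

### 6.5 Fuzzy Joins

A *set-overlap join* matches two rows when their sets of tokens intersect. Theorem 2 covers this predicate, but Theorem 3 does not extend to it.

**Theorem 4.** *For infinitely many $n$, there is a set-overlap join of two tables, with $n+1$ rows each and five features in total, for which every $(1/250)$-core database has more than $n/5$ rows.*

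*Proof.* Every bipartite graph is a set-overlap join: give each vertex its incident edges as tokens. For infinitely many $n$, there is a $100$-regular bipartite graph with $n$ vertices per side and second eigenvalue at most $2\sqrt{99}<20$ [12]. Call these vertices ordinary. Add one special vertex to each side, adjacent to all ordinary vertices on the other side. In each table, use the categories *special* and *ordinary*.

Each special row occurs in a fraction $1/102$ of the results. By Lemma 2, a core database keeps both special rows, and at most a fraction $2/102+4/250<1/16$ of its results contain one.

Suppose it keeps $b\le n/5$ ordinary rows. Exactly $b$ of its results contain a special row. By the expander mixing lemma, the number of other results is at most

$$100(b/2)^2/n+20(b/2)\le15b.$$

So at least $1/16$ of the results contain a special row, a contradiction. □

## 7 CONCLUSION

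For a fixed equi-join without self-joins, coreset selection can be moved entirely below the join, with an output size independent of the database. With row weights, $O(d/\varepsilon^2)$ rows suffice. Without them, the worst-case size at a small constant error is polynomial, exponential or doubly exponential in the number of features, and the boundaries are the hierarchical and the linear queries.

We have not determined the exact exponents for a fixed error. Key constraints can exclude our hard instances, and a self-join requires one subset of rows to serve several roles. The classification in those two settings remains open.
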